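# ALMOST EVERYWHERE CONVERGENCE OF MAXIMUM ENTROPY DENSITIES INFERRED FROM OPTION PRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be an asset price density with finite mean, and let $q_n$ be the density of maximum Boltzmann–Shannon entropy that reproduces its call prices at finitely many strikes. We ask whether $q_n\to p$ almost everywhere as the strikes become dense. Convergence holds at every interior Lebesgue point where $p>0$. On the set $\{p=0\}$ it holds almost everywhere if $p$ has finite entropy, or if adjacent gaps between strikes have uniformly bounded ratios. The entropy condition is sharp. Every density on $[0,1)$ that has infinite entropy and vanishes on a set of positive measure has a rearrangement for which, along an increasing sequence of strike sets, $q_n$ is unbounded at almost every zero. On a bounded interval we also prove a maximal inequality over all strike sets.

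**Key words.** European options, maximum entropy, almost everywhere convergence, maximal inequality, splines with arbitrary knots

**AMS subject classifications.** 41A15, 42B25, 90C25, 91G20

**1. Introduction.** A risk-neutral density is determined by the prices of European calls at all strikes [6]. When only finitely many are quoted, Buchen and Kelly [7] select the consistent density of greatest entropy. Borwein, Choksi, and Maréchal [3] put this procedure on a rigorous footing and identified its constraint qualification (CQ). They also observed that multipliers blow up as the data approach the boundary of the feasible set. Adding strikes in a region where the true density nearly vanishes drives the data toward that boundary. This article determines the effect on the values of the recovered density.

**The recovery problem.** Let $I=[0,K)$ with $0<K\le\infty$, and let $p$ be a probability density on $I$ with finite mean. For a *strike set* $\Delta=\{0=k_1<\dots<k_m\}\subset I$, the maximum entropy solution (MES) $q_\Delta$ solves

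$$
(\mathcal P_\Delta)\qquad
\left\{\begin{array}{l}
\text{minimize }\ \int_I q\log q\,dx\ \text{ over probability densities } q\\[2pt]
\text{s.t. }\ \int_I (x-k_j)^+q\,dx=\int_I (x-k_j)^+p\,dx,\quad j=1,\dots,m.
\end{array}\right.
$$

Strike sets $\Delta_n$ *become dense* if each open subinterval of $I$ meets $\Delta_n$ for all large $n$. They need not be nested. We write $q_n=q_{\Delta_n}$, and say that $p$ has *finite entropy* if $\int p\log^+p<\infty$. Our question is whether $q_n(x)\to p(x)$ for almost every $x$.

**Earlier work and present results.** For general moment functions on a finite measure space, Borwein and Lewis [4] proved $L^1$ convergence of best entropy estimates when the entropy is finite; see also [15]. Piecewise linear moments are treated in [11]. In the statistical literature, Barron and Sheu [1] bound the relative entropy when $\log p$ is smooth, and Stone [14] gives uniform bounds for continuous positive $p$ under restrictions on the knots. For call prices, Neri and Schneider [12] compare the MES with other piecewise exponential fits as strikes are added. We know of no earlier almost everywhere theorem for $(\mathcal P_\Delta)$ that allows $p$ to be discontinuous or to vanish.

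The linear analogue is well understood. If the entropy is replaced by $\int q^2$ and positivity is dropped, then on a bounded interval the solution is the orthogonal projection onto linear splines. It converges almost everywhere for every $p\in L^1$ and all knots (Ciesielski and Kamont [8]). Passenbrunner and Shadrin [13] extended this to all spline orders by dominating the projections with the Hardy–Littlewood maximal function. For the MES such a domination is false, and the answer is different. Suppose that the strikes become dense.

- At every interior Lebesgue point with $p(x)>0$, we have $q_n(x)\to p(x)$. No entropy or spacing condition is needed (Theorem 1).
- If $p$ has finite entropy, then $q_n\to p$ almost everywhere. The same holds for every $p$ if adjacent gaps have uniformly bounded ratios, as for equally spaced strikes (Theorem 3).
- On $[0,1)$, convergence almost everywhere holds for all rearrangements of $p$ and all such strike sequences if and only if $p>0$ almost everywhere or $p$ has finite entropy (Theorem 4 and Corollary 2).
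- On $[0,1)$, the supremum of $q_\Delta$ over all strike sets is $O(1+\int p\log p)$ outside a set of small measure, and this order cannot be improved (Theorem 2 and section 7).

The third statement has the form of the Blackwell–Dubins converse for conditional expectations [2], although the mechanism is different.

An example shows what can go wrong. Add to the function $e^{-x}$ a unit mass spread over $[3N-e^{-N},3N]$. Take closely spaced strikes up to some $k\le N$, one strike at $2N$, and closely spaced strikes from $3N$ on. The concentrated mass forces the MES to be extremely small at $2N$. This in turn squeezes the mass near $k$ into a spike of height at least a fixed constant, however small $e^{-k}$ is. Adding strikes moves the spike across $[1,N]$ (Lemma 5). Thus a unit mass of entropy about $N$ spoils an interval of length about $N$. Section 4 proves the matching upper bound.

**2. Preliminaries.** We extend $p$ by zero to $\mathbb R$, write $p(E)=\int_Ep$, and write $|E|$ for Lebesgue measure. The letters $C,c$ denote positive constants, absolute unless otherwise indicated.

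The *knots* are the strikes, together with $k_{m+1}=K$ if $K<\infty$. The *cells* $I_1,\dots,I_m$ are the closed intervals into which the knots divide $I$. Let $\varphi_j$ be the piecewise linear hat function equal to $1$ at $k_j$ and $0$ at the other knots. If $K=\infty$, take $\varphi_m=1$ on the last cell and $\varphi_{m+1}=(x-k_m)^+$. The constraints are then equivalent to

$$\int\varphi_jq=b_j:=\int\varphi_jp,\qquad j=1,\dots,m+1.\tag{1}$$

We call $b_j$ the *mass* of the knot $k_j$; it is the price of a butterfly spread. The *contribution* of a cell to $b_j$ is the integral of $\varphi_jq$ over that cell.

We use the following result [3, Corollary 1 and Theorem 2]. *If the data lie in the relative interior of the set of moment vectors of nonnegative functions of finite entropy, then the MES exists, is unique, and is the exponential of a linear combination of $1$ and the payoffs.* In the coordinates (1), this set is a convex cone whose closure is the nonnegative orthant. So the CQ says that every $b_j$ is positive.

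Vanishing masses are handled by restricting the support, as in Bose and Murray [5]. Call $I_j$ *active* if $b_jb_{j+1}>0$, and call a maximal run of active cells a *block*. Every feasible density, including $p$, vanishes almost everywhere off the blocks. The constraints decouple over the blocks, and the CQ holds on each. Hence $q=q_\Delta$ always exists. It is zero off the blocks, and on each block it is continuous, positive, and exponential on every cell. We call $q(k_j)$ the *height* of $k_j$. Only this description and (1) are used below, so the normalization of $p$ plays no role in local arguments.

LEMMA 1. *Consider an active cell of length $h<\infty$ whose ends have heights $u$ and $ue^{-a}$. Let $\alpha$ and $\gamma$ be its contributions to the masses of these ends, respectively, and put $A=\max(1,a)$. Then*

(i) *$\alpha\ge uh/(eA)$;*

(ii) *if $a>0$, then $\alpha\le uh/a$, $\gamma\le uh/a^2$, and $\gamma\le e\alpha/a$;*

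(iii) *if $a\ge0$, then $\alpha\le4A\gamma$.*

*Proof.* We have $\alpha=uh\int_0^1(1-t)e^{-at}dt$ and $\gamma=uh\int_0^1te^{-at}dt$. Part (i) follows from $\int_0^{1/A}(1-At)e^{-At}dt=1/(eA)$. The first two bounds in (ii) follow by integrating over $[0,\infty)$. The third follows from (i) if $a\ge1$, and from $\gamma\le\alpha$ otherwise. For (iii), use $\alpha\le uh/A$ and $\int_0^{1/A}te^{-At}dt\ge1/(4A^2)$. □

LEMMA 2. *Let $k,\bar k$ be the ends of an active cell of length $h<\infty$, with masses $b,R$ and heights $u>\bar u$. Put $a=\log(u/\bar u)$. Write $R=\gamma+\gamma'$, where $\gamma$ is the contribution of this cell. Then $\gamma\le eb/a$, and $\gamma'=0$ if $\bar k$ is an end of the block. Otherwise, suppose that the next cell beyond $\bar k$ has length $h'<\infty$, and that its far end has mass $b'$ and height $u'$. Then*

$$\gamma'\le\frac{\max(u,u')\,h'}{a^2},\qquad\text{and}\qquad\gamma'\le\frac{eb'}a\ \text{ if }u'\ge u.\tag{2}$$

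*Moreover,*

$$aR\le e\,(b+bh'/h+b').\tag{3}$$

*Proof.* The bound on $\gamma$ is Lemma 1(ii). If $u'\ge u$, then $\log(u'/\bar u)\ge a$, and Lemma 1(ii) for the second cell gives (2). If $u'\le u$, pointwise comparison of the two exponentials gives $\gamma'\le(h'/h)\gamma\le uh'/a^2$. In either case (3) follows. □

**3. Convergence where the density is positive.** Cubic splines that vanish at all their knots oscillate and grow in at least one direction [10]. We need a nonlinear version of this fact that tolerates small errors. Put $\theta_+=1$ and $\theta_-=2$.

LEMMA 3. *For each $c\in(0,\frac12]$ there is $\eta>0$ with the following property. Let $q(t)=u^{1-t}v^t$ on $[0,1]$, with $u,v>0$. Put $\alpha=\int(1-t)q$ and $\gamma=\int tq$. For a sign $\sigma$, put $X=\sigma(\frac12-\alpha)$ and $X'=\sigma(\frac12-\gamma)$. If $\sigma(u-1)\ge c$ and $X\ge-\eta$, then*

$$-\sigma(v-1)\ge c\qquad\text{and}\qquad\theta_{-\sigma}X'\ge\theta_\sigma X+\eta .$$

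*Proof.* Let $\sigma=+$. By Jensen's inequality, $u^{2/3}v^{1/3}\le2\alpha\le1+2\eta$. Since $(1+c)^2(1-c)>1$, this gives $v\le1-c$ for small $\eta$. The ratio $\gamma/\alpha$ is a strictly decreasing function of $u/v$ and equals $1$ at $u=v$. Hence $\gamma\le\beta\alpha$ with $\beta=\beta(c)<1$. It follows that $X'\ge X$ and, for small $\eta$, that $X'\ge\eta$. Adding these gives the claim.

Let $\sigma=-$ and $\eta\le c/6$. Convexity gives $\frac12-\eta\le\alpha\le u/3+v/6$, so $v\ge1+c$. Further,

$$X'-2X=\int_0^1(3t-2)(q-u)\,dt+\frac{1-u}2 .$$

The integral is nonnegative, because $(q(t)-u)/t$ is nondecreasing and $\int_0^1(3t-2)t\,dt=0$. Thus $X'-2X\ge c/2\ge\eta$. □

THEOREM 1. *Let $\Delta_n$ become dense, and let $x\in(0,K)$ be a Lebesgue point of $p$ with $p(x)>0$. Then the heights of both ends of any cell of $\Delta_n$ containing $x$ tend to $p(x)$. In particular, $q_n(x)\to p(x)$.*

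*Proof.* Dividing by a constant, we may assume $p(x)=1$. Fix $c$ and $\eta$ as in Lemma 3, and put $\varepsilon=\eta/48$. Choose $r_0$ so that $[x-2r_0,x+2r_0]\subset(0,K)$ and $\int_U|p-1|\le\varepsilon|U|$ for all its subintervals $U$ containing $x$. The largest length $\delta_n$ of a cell meeting this interval tends to zero.

Take $n$ large and write $q=q_n$. Consider a cell of length $h_0$ containing $x$; it is active. Suppose that one of its ends $t_0$ satisfies $\sigma_0(q(t_0)-1)\ge c$ for some sign $\sigma_0$. We take $t_0$ to be the left end, the other case being symmetric.

Put $F(t)=\int_0^t(q-p)$. Applying (1) to $\varphi_1+\dots+\varphi_j$ gives, on each bounded cell,

$$F(k_j)=\int_{I_j}\varphi_j(p-q),\qquad F(k_{j+1})=\int_{I_j}\varphi_{j+1}(q-p).\tag{4}$$

In particular, $F$ vanishes at the ends of blocks, and $|F(k_j)|\le b_j$.

We walk through consecutive knots $t_0,t_1,\dots$. We go right if $\sigma_0F(t_0)\ge-\eta h_0/8$. Otherwise we go left and replace $F$ by $-F$. Let $l_i$ be the length of the cell from $t_i$ to $t_{i+1}$, and let $\varepsilon_i$ be the integral of $|p-1|$ over it. Put

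$$\sigma_i=(-1)^i\sigma_0,\qquad Y_i=\theta_{\sigma_i}\sigma_iF(t_i),\qquad L_i=h_0+|t_i-t_0|.$$

As long as the walk stays within $2r_0$ of $x$, we have $\sum_{j<i}\varepsilon_j\le\varepsilon L_i$ and $\varepsilon_i\le\varepsilon(L_i+l_i)$.

Suppose that the $i$th cell is active, that $\sigma_i(q(t_i)-1)\ge c$, and that

$$\sigma_iF(t_i)\ge\varepsilon_i-\eta l_i.\tag{5}$$

Then (4) and Lemma 3 give

$$\sigma_{i+1}(q(t_{i+1})-1)\ge c,\qquad Y_{i+1}\ge Y_i+\eta l_i-3\varepsilon_i.\tag{6}$$

If we go right, (5) holds for $i=0$. In that case $Y_0\ge-\eta h_0/4$, and $|t_i-t_0|\ge h_0$ for $i\ge1$. If we go left, $Y_0\ge\eta h_0/8$. In either case, summing (6) over the steps already taken yields

$$Y_i\ge\eta L_i/8-3\varepsilon L_i=\eta L_i/16,$$

where $i\ge1$ in the first case and $i\ge0$ in the second. So $F(t_i)\neq0$, and the next cell is active. Also $\sigma_iF(t_i)\ge\eta L_i/32\ge\varepsilon L_i$, which implies (5).

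The walk therefore reaches a knot with $r_0\le|t_i-x|\le r_0+\delta_n$. There

$$\eta r_0/32\le|F(t_i)|\le p([t_i-\delta_n,t_i+\delta_n]).$$

This is impossible for large $n$, since $p$ is integrable. Finally, $q_n(x)$ lies between the two heights. □

COROLLARY 1. *If $\Delta_n$ becomes dense, then $q_n\to p$ in $L^1(I)$, whether or not $p$ has finite entropy.*

*Proof.* We have $\|q_n-p\|_1=2\int(p-q_n)^+$. Apply Theorem 1 and dominated convergence. □

**4. Spikes and a covering inequality.** The *spike* at a knot $k$ of mass $b>0$ and height $u$ consists of these data and the smallest interval $J=[k-r,k+r]$ with $p(J)=b/2$. The radius $r$ is less than the length of the longer adjacent cell.

Let $h^*$ be the largest length among the three nearest cells on each side of $k$, or as many of them as exist. In this section these cells are assumed to be bounded. The *range* of the spike is $[k-3h^*,k+3h^*]$. The spike is *$\kappa$-regular* if all these cells have length at least $h^*/\kappa$.

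For $\lambda>0$, put

$$J^\lambda=[k-r-eb/\lambda,\ k+r+eb/\lambda].$$

Suppose that $q(x)>\lambda$ in a bounded cell, and let $k$ be the higher end of that cell. In the notation of Lemma 1, $|x-k|\le(h/A)(u/\lambda)\le eb/\lambda$. Hence

$$u>\lambda\quad\text{and}\quad x\in J^\lambda.\tag{7}$$

Fix a bounded interval $B$ containing the ranges of the spikes under consideration. Define

$$f(y)=\sup\{|U|/p(U):\ U\text{ an interval},\ y\in U\subset B,\ p(U)>0\}.$$

This is a version of the reciprocal of the minimal function of Cruz-Uribe and Neugebauer [9]. A finite family of intervals has a subfamily with the same union and overlap at most two. Therefore $p(\{f>t\})\le2|B|/t$, and

$$\int_Bp\sqrt f\le C|B|^{1/2}.\tag{8}$$

Call a spike *steep* if $ur>60b$. The next lemma attributes each steep spike to a second one, two knots away.

LEMMA 4. *Each steep spike has a* partner *spike, at a knot $z$ two places from $k$, with mass $b'$, height $u'$, and interval $J'$, such that*

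$$ur\le Cb\sqrt{\max(u,u')f(y)}\qquad(y\in J).\tag{9}$$

*If $u'\ge u$, put $\ell=|z-k|$. Then there is a number $\tau\ge\int_{\operatorname{conv}(J\cup\{z\})}|z-t|\,p(t)\,dt$ such that*

$$ur\le Cb',\qquad ur\le Cb\ell\min\big(b'/\tau,\sqrt{u'/\tau}\big),\tag{10}$$

$$\ell\le Cb'f(y),\qquad\tau\le Cb'^2f(y)\qquad(y\in J').\tag{11}$$

*Proof.* Let $\varphi$ be the hat at $k$. The integral of $\varphi p$ outside $J$ is at least $b/2$. So at least $b/4$ of it comes from one adjacent cell, for which we use the notation of Lemma 2. Then $r<h$ and $R\ge br/(4h)$. Thus

$$T:=Rh/r\ge\max(R,b/4).$$

Since $uh>60b$, Lemma 1(i) gives $a\ge uh/(eb)>1$. Hence

$$\gamma\le eb/a\le e^2br/(60h)\le R/2.$$

So the next cell is active and $\gamma'\ge R/2$. Let $z$ be its far end. By (2),

$$ur\le\frac{eb}T\,aR,\qquad aR\le\sqrt{2\max(u,u')h'R},\qquad aR\le2eb'\ \text{ if }u'\ge u.\tag{12}$$

Let $U$ be the union of $J$, the first cell, and the nearer half of the second. Then $p(U)\le b/2+b+2R\le8T$ and $|U|\ge h'/2$. So $h'/T\le16f$ on $J$. Together with (12) and $R\le T$, this proves (9).

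Now let $u'\ge u$, and put $\tau=9\ell T$. The integral in the statement is at most $2\ell b+\ell R\le\tau$. Both parts of (10) follow from (12), since $b\le4T$ and $h'R\le\ell T$.

Steepness and (12) also give $T\le Cb'$. The union of the two cells and $J'$ therefore has $p$-mass at most $b+R+3b'/2\le Cb'$. Its length is at least $\ell$, and (11) follows. □

PROPOSITION 1. *Let $0<\lambda\le\Lambda$. Let $\mathcal S$ be a finite family of spikes of height greater than $\lambda$, possibly from different strike sets, with ranges in an interval $V\subset B$. Consider those partners of its steep members whose height exceeds $\Lambda$. Let $\Omega$ be the union of their intervals $J'$, and let $v$ be a measurable function with $v\ge u'$ on each such $J'$. Then*

$$\Big|\bigcup_{\mathcal S}J^\lambda\Big|\le C|\Omega|+\frac C\lambda\int_V\Big(1+(1+\sqrt\Lambda)\sqrt f+\log^+v\Big)p\,dx.\tag{13}$$

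*If all members of $\mathcal S$ are $\kappa$-regular, then (13) holds with $v$ replaced by the constant $\lambda$ and with $C$ depending on $\kappa$.*

*Proof.* We may assume that the integral is finite. By Vitali's lemma, we may assume that the intervals $J^\lambda$ are disjoint, at the cost of a factor $3$. Then $\sum b\le2p(V)$, so it remains to estimate $\sum r$.

A spike that is not steep has $\lambda r\le60b$. For a steep spike with $u'\le\max(u,\Lambda)$, (9) gives $\lambda r\le C\sqrt\Lambda\int_Jp\sqrt f$. Both kinds are accounted for in (13).

Each remaining spike has $u'>\max(u,\Lambda)$, so $J'$ lies in a component $W$ of $\Omega$. Fix $W$, and note that $W\subset V$. By (10), $r\le Cp(W)/\lambda$. The intervals $J$ with $\ell\le4\max(|W|,r)$ lie within distance $C(|W|+p(W)/\lambda)$ of $W$. Being disjoint, they have total length at most $C(|W|+p(W)/\lambda)$, which is also accounted for.

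Call the other spikes attached to $W$ *remote*. For them, $\operatorname{dist}(J,W)\ge\ell/2$. Put

$$\omega=1+\log^+f+\log^+v.$$

Sort the remote spikes into classes by the condition $2^{i-1}<b'\le2^i$. For a nonempty class $i$, let $G_i$ be the maximum of $\inf_{J'}\omega$ over its members. We claim that

$$\lambda\sum_{\text{class }i}r\le C2^iG_i.\tag{14}$$

Suppose for now that this holds. If $G_i>s$, then $W\cap\{\omega>s\}$ contains an interval $J'$ of $p$-mass greater than $2^{i-2}$. Consequently

$$\sum_{i:\,G_i>s}2^i\le8\,p(W\cap\{\omega>s\}).$$

Integration in $s$ gives $\sum_i2^iG_i\le8\int_W\omega p$. Summing over $W$ and using $\log^+f\le2\sqrt f$ proves (13).

To prove (14), it suffices by symmetry to treat the spikes to the left of $W$. Let $w$ be the left end of $W$, and put

$$P(x)=\int_x^w(w-t)p(t)\,dt\qquad(x\le w).$$

This monotone function is the same for all these spikes. It maps their intervals $J$ onto nonoverlapping intervals. Each image $P(J)$ has length at least $b\ell/4$, and it lies in $[0,\tau]$ because $w\le z$.

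In class $i$ we have $u'\le e^{G_i}$ and, by (11), $\tau\le C4^ie^{G_i}$. The function $\psi(t)=\min\big(2^i/t,\sqrt{e^{G_i}/t}\big)$ is decreasing. So (10) gives $\lambda r\le C\int_{P(J)}\psi$, and therefore

$$\lambda\sum r\le C\int_0^{C4^ie^{G_i}}\psi(t)\,dt\le C2^iG_i.$$

For the last step, split the integral at $4^ie^{-G_i}$. This proves (14).

Finally, suppose that the spikes are $\kappa$-regular, and define $\omega$ with $v=\lambda$. Only (14) needs a new proof. Let $\delta>0$ be small in terms of $\kappa$. First discard the spikes whose range has $p$-mass at least $\delta\lambda h^*$. Their intervals $J$ lie where the Hardy–Littlewood maximal function of $p1_V$ is at least $\delta\lambda/6$. Their total length is thus at most $Cp(V)/(\delta\lambda)$, which is accounted for in (13).

For any other remote spike, all knots within two places of $k$ have mass less than $\delta\lambda h^*$. Apply Lemma 1(i) and (3) to each active cell adjacent to $k$. They give

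$$a\ge\frac{\lambda h^*}{e\kappa b}>1,\qquad aR\le e(2+\kappa)\delta\lambda h^*.$$

So $R\le b$ if $\delta$ is small. The two cells adjacent to $k$ therefore have total $p$-mass at most $3b=6p(J)$. Also $2h^*/\kappa\le\ell\le2h^*$. Hence, for small $\delta$, we have $b'\le\lambda\ell$ and, by (10), $r\le\ell/(8\kappa)$.

Consider the spikes with $2^s\le\ell<2^{s+1}$ whose knots lie in a given interval of length $2^s/(4\kappa)$. All their intervals $J$ lie in the two cells adjacent to the knot of least mass among them. So there are at most six such spikes. A remote knot is within $\ell$ of $W$, and $|W|\le\ell/4$. Thus each $s$ accounts for at most $C(\kappa)$ spikes.

In class $i$, (11) gives $2^{i-1}/\lambda\le\ell\le C2^i\inf_{J'}f$. This leaves at most $CG_i$ values of $s$. Each spike has $\lambda r\le C2^i$ by (10), and (14) follows. □

**5. Convergence on the zero set.** The partners in (13) are themselves spikes, so the inequality can be iterated.

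PROPOSITION 2. *Let $\mathcal T$ be a finite family of spikes with ranges in $B$, and let $\lambda_0\ge1$. Suppose that $\mathcal T$ contains the partner of each steep member whenever that partner has height greater than $\lambda_0$. Put*

$$v=\max_{\mathcal T}u1_J,\qquad G=\int p\log^+v,\qquad\mu(\lambda)=\Big|\bigcup_{u>\lambda}J^\lambda\Big|.$$

*Then, for $\lambda\ge\lambda_0$ and with $C$ depending only on $|B|$,*

$$\mu(\lambda)\le C\Big(\frac1{\sqrt\lambda}+\frac G\lambda\Big),\qquad G\le C\Big(\lambda_0+\int_Bp\log^+p\Big).\tag{15}$$

*If all members are $\kappa$-regular, then $\mu(\lambda)\le C(|B|,\kappa)\lambda^{-1/2}$ for $\lambda\ge\lambda_0$.*

*Proof.* Let $C_1\ge1$ be the constant in (13). Apply that inequality with $V=B$ and $\Lambda=4C_1^2\lambda$. Since $|\Omega|\le\mu(\Lambda)$, (8) gives

$$\mu(\lambda)\le C_1\mu(4C_1^2\lambda)+C(\lambda^{-1/2}+G/\lambda).$$

The function $\mu$ vanishes for large arguments, so iteration proves the first bound. In the regular case, $G$ is replaced by $\log\lambda\le\sqrt\lambda$.

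For $\lambda\ge\lambda_1:=\lambda_0+G$, we now have $|\{v>\lambda\}|\le C(\lambda_1/\lambda)^{1/2}$. Hence $\int_B\max(1,v)^{1/4}\le C\lambda_1^{1/4}$. Young's inequality gives

$$\tfrac14\,p\log^+v\le p\log^+p+\max(1,v)^{1/4}.$$

Thus $G\le4\int_Bp\log^+p+C(\lambda_0+G)^{1/4}$. Since $G$ is finite, the second bound follows. □

THEOREM 2. *Let $K=1$, and let $q^*=\sup_\Delta q_\Delta$, the supremum being over all strike sets. For every $\lambda>0$,*

$$|\{q^*>\lambda\}|\le C\left(\frac{1+\int_0^1p\log p}{\lambda}\right)^{1/2}.$$

*Proof.* The bound is trivial for $\lambda\le1+\int p\log p$. For larger $\lambda$, apply Proposition 2 to all the spikes of finitely many strike sets, with $B=[-3,4]$ and $\lambda_0=1$. Then use (7) and $\int p\log^+p\le1+\int p\log p$.

Each set $\{q_\Delta>\lambda\}$ is a finite union of nondegenerate intervals. So countably many of these sets cover $\{q^*>\lambda\}$ up to a countable set, and we may pass to the limit. □

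The map $p\mapsto q_\Delta$ is not linear, so the usual density argument does not turn Theorem 2 into a convergence theorem. We differentiate (13) instead.

THEOREM 3. *Let $0<K\le\infty$, and let $\Delta_n$ become dense.*

(a) *If $p\log^+p$ is locally integrable on an open set $O\subset(0,K)$, then $q_n\to p$ almost everywhere on $O$.*

(b) *If the ratios of adjacent gaps between strikes are bounded uniformly in $n$, then $q_n\to p$ almost everywhere on $I$.*

*Proof.* In case (b), put $O=(0,K)$. By Theorem 1, we need only consider points with $p(x)=0$.

If $p$ vanishes almost everywhere near $x$, then $q_n(x)=0$ for large $n$. There are only countably many other points at which $p$ vanishes almost everywhere on a one-sided neighborhood. Each remaining point of $O$ lies in an interval $(\xi_1,\xi_2)$, with closure in $O$, whose ends are Lebesgue points at which $p>0$. Countably many such intervals suffice, and we fix one.

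Choose a compact interval $B\subset O$ containing $[\xi_1,\xi_2]$ in its interior, and put $\lambda_0=1+2\max_ip(\xi_i)$. After discarding finitely many $n$, the following hold.

- All spikes with knots in $[\xi_1,\xi_2]$ have their ranges in $B$.
- In case (b), these spikes are $\kappa$-regular for one fixed $\kappa$.
- Both ends of any cell containing $\xi_1$ or $\xi_2$ have height at most $\lambda_0$, by Theorem 1.

Let $\mathcal T$ consist of the spikes of all the $\Delta_n$ that have knots in $[\xi_1,\xi_2]$ and heights greater than $\lambda_0$. Suppose that a member has its partner outside $[\xi_1,\xi_2]$. One of the two cells between them then contains some $\xi_i$. This cannot be the cell adjacent to the member, so the partner has height at most $\lambda_0$.

Proposition 2 therefore applies to the part of $\mathcal T$ coming from any finite set of indices $n$. By monotone convergence, $v=\sup_{\mathcal T}u1_J$ is finite almost everywhere. In case (a), we also have $\int p\log^+v<\infty$.

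Fix $\lambda>0$ and $\Lambda\ge\max(\lambda,\lambda_0)$, and put $E=\{\limsup q_n>\lambda\}$. Let $V\subset(\xi_1,\xi_2)$ be an open interval, and let $V_0$ be a compact subinterval. By (7), the set $E\cap V_0$ is covered by intervals $J^\lambda$ of spikes of height greater than $\lambda$. We may take these from indices so large that their ranges lie in $V$. Their partners of height greater than $\Lambda$ belong to $\mathcal T$.

Apply (13) to finite subfamilies, pass to the limit, and let $V_0$ increase to $V$. This gives

$$|E\cap V|\le C\int_V\left[1_{\{v>\Lambda\}}+\frac p\lambda\Big(1+(1+\sqrt\Lambda)\sqrt f+\log^+v\Big)\right]dx,$$

with $\log^+\lambda$ in place of $\log^+v$ in case (b). The integrand is integrable and does not depend on $V$. By Lebesgue's differentiation theorem, almost every point of $E\cap(\xi_1,\xi_2)$ at which $p=0$ satisfies $v>\Lambda$. As $\Lambda$ is arbitrary, these points form a null set. Now let $\lambda\downarrow0$ along a sequence. □

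**6. Divergence under infinite entropy.** We first make the example of section 1 precise. For an integer $N$, put

$$g_N(y)=e^{-y}+e^N1_{[3N-e^{-N},\,3N]}(y),\qquad0\le y\le4N.$$

LEMMA 5. *There are $c_0>0$ and $N_0\ge5$ such that each $N\ge N_0$ admits $\varepsilon>0$ and $\eta\in\{\frac12,\frac13,\dots\}$ with the following property. Let $k\in[1,N]\cap\eta\mathbb Z$. Suppose that the knots in $[0,4N]$ are the points of $\eta\mathbb Z$ in $[0,k]\cup\{2N\}\cup[3N,4N]$. If the masses of the five knots $k-\eta$, $k$, $2N$, $3N$, $3N+\eta$ are within $\varepsilon$ of those given by $g_N$, then $q\ge c_0$ on $[k,k+\eta]$.*

*Proof.* Denote these masses by $b_-,b,R,b',b_+$. The two long cells have lengths $h=2N-k\in[N,2N]$ and $h'=N$. For $g_N$ itself and large $N$, direct integration gives

$$(1-1/N)e^{-k}\le b\le e^{\eta-k},\qquad\frac{e^{-N}}{2N}\le R\le\frac{2e^{-k}}N,\qquad|b'-1|\le e^{-N},\qquad b_\pm\le\eta.$$

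Once $\eta$ is fixed, we can therefore choose $\varepsilon$ so that

$$\frac{e^{-k}}2\le b\le1,\qquad\frac{e^{-N}}{3N}\le R\le\frac{3e^{-k}}N,\qquad\frac12\le b'\le2,\qquad b_\pm\le2\eta.\tag{16}$$

Let $u,\bar u,u'$ be the heights at $k,2N,3N$. Put $a=\log(u/\bar u)$ and $a'=\log(u'/\bar u)$. Apply (3) in both directions, and then Lemma 1(i). This bounds $a,a',u,u'$ from above by a constant that depends on $N$ but not on $\eta$.

The short cell to the left of $k$ contributes at most $\max(\eta u/2,b_-)$ to $b$; the two terms correspond to $q$ increasing and decreasing there. Similarly, the short cell to the right of $3N$ contributes at most $\max(\eta u'/2,b_+)$ to $b'$. So we can fix $\eta=\eta(N)$ such that $a\eta/h\le1$ and the long cells contribute

$$\alpha\ge b/2\ \text{ to }b,\qquad\alpha'\ge1/4\ \text{ to }b'.$$

For large $N$ both contributions exceed $R$, so $a,a'>0$. Lemma 1(iii) now gives

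$$a'\ge\frac1{16R}\ge\frac{Ne^k}{48}.$$

Lemma 1(i) gives $u'\le2ea'/N$, while $\alpha\le uh/2$ gives $u\ge e^{-k}/(4N)$. Hence $u'/u\le Ca'e^k\le Ca'^2$. For large $N$ it follows that

$$a=a'-\log(u'/u)\ge a'/2.$$

By Lemma 1(ii), $u\ge\alpha a/h\ge1/768$. Finally, $q\ge u/e$ on $[k,k+\eta]$. □

For an interval $Q$ with left end $x_Q$ and for $\theta>0$, define the *model* of type $N$ and level $\theta$ by

$$g_Q(x)=\theta\,g_N\big(4N(x-x_Q)/|Q|\big).$$

It is bounded by $2\theta e^N$ and has mass at most $\theta|Q|/(2N)$.

Suppose that the interior of $Q$ contains no strike. To *sweep* $Q$, work in the rescaled variable. First insert the points of $\eta\mathbb Z$ in $[0,1]\cup\{2N\}\cup[3N,4N]$. Then insert those in $(1,N]$ from left to right.

Lemma 5 provides finitely many hats supported in $Q$ and a positive *tolerance*. If $p$ and $g_Q$ have integrals against these hats that agree within the tolerance, then each point of the rescaled interval $[1,N]$ has $q\ge c_0\theta$ at some step of the sweep. This *swept part* occupies at least a fifth of $Q$.

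THEOREM 4. *Let $p_0$ be a density on $[0,1)$ with $\int p_0\log^+p_0=\infty$ and $|\{p_0=0\}|>0$. There are a density $p$ equimeasurable with $p_0$ and strike sets $\Delta_1\subset\Delta_2\subset\cdots$, becoming dense and growing by one strike at a time, such that*

$$\limsup_{n\to\infty}q_n(x)=\infty\quad\text{for almost every }x\text{ with }p(x)=0.$$

*Moreover, $p$ has positive mass on every subinterval, so the CQ holds for every strike set.*

*Proof.* Let $p^\downarrow$ be the decreasing rearrangement of $p_0$, and let $s=|\{p_0>0\}|<1$. To *place* a subinterval of $(0,s)$ means to translate it, with its values of $p^\downarrow$, onto a part of $[0,1)$ not yet occupied. Pieces may be cut into finitely many intervals.

We proceed in stages $\nu=1,2,\dots$, starting with $t_1=s$ and the single strike $0$. Before stage $\nu$, the interval $(t_\nu,s)$ has been placed. The free part of $[0,1)$ is then a finite union of intervals, of measure $1-s+t_\nu$.

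*Choosing the models.* Set aside a finite union $D_\nu$ of free intervals, of measure $t_\nu$. Let $M_N$ be the integral of $p^\downarrow$ over

$$E_N=\{t<t_\nu:\ 2\nu e^N\le p^\downarrow(t)<2\nu e^{N+1}\}.$$

Infinite entropy implies $\sum_{N\ge N_0}NM_N=\infty$. We can therefore cut the free set outside $D_\nu$ into finitely many intervals $Q$ and assign each a type $N\ge N_0$, so that the intervals of type $N$ have total length at most $2NM_N/\nu$. Subdividing further, we arrange that each $Q$ has length at most $1/\nu$ and no interior strike. Give each $Q$ the model of its type and of level $\nu$. The models of type $N$ have total mass at most $M_N$.

*Placing the mass.* Divide each $Q$ into short subintervals. In each of them, place an unused piece of $E_N$ whose mass equals that of $g_Q$ there. The piece fits, because $p^\downarrow\ge2\nu e^N\ge g_Q$ on $E_N$. If the subintervals are short enough, the integrals against the finitely many relevant hats agree with those of $g_Q$ within half the tolerance.

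The pieces used are bounded away from $t=0$. Choose $t_{\nu+1}\in(0,t_\nu/2]$ to the left of all of them, so small that $\int_0^{t_{\nu+1}}p^\downarrow$ is less than half of every tolerance of this stage. Place the unused part of $(t_{\nu+1},t_\nu)$ in $D_\nu$.

*Adding the strikes.* Sweep the intervals $Q$ in turn, and then insert the multiples of $1/\nu$. Strikes are added one at a time, skipping those already present and the endpoint $1$. This completes the stage.

Let $p$ be the resulting function, equal to zero on the set that is never occupied. It is equimeasurable with $p_0$. The mass placed after stage $\nu$ is less than half of each tolerance of that stage. Hence every point of the union $S_\nu$ of the swept parts has $q_n\ge c_0\nu$ for some $n$ belonging to stage $\nu$.

Since $\sum|D_\nu|<\infty$, almost every zero of $p$ lies in a model interval at all late stages. For any $\nu_0$, the set

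$$\{p=0\}\setminus\bigcup_{\nu\ge\nu_0}S_\nu$$

occupies at most four fifths of each model interval of stage $\nu\ge\nu_0$. By Lebesgue's density theorem it is null. So almost every zero of $p$ lies in infinitely many $S_\nu$, which proves the divergence.

Finally, suppose that $p$ had no mass on some interval $U$. Then $U$ would remain free at all stages. For large $\nu$ its middle third would meet a model interval, which would lie inside $U$ and receive positive mass. This is a contradiction. □

COROLLARY 2. *For a density $p_0$ on $[0,1)$, the following are equivalent:*

(a) *$q_n\to p$ almost everywhere, for every $p$ equimeasurable with $p_0$ and every sequence of strike sets that becomes dense;*

(b) *$p_0>0$ almost everywhere, or $p_0$ has finite entropy.*

*Proof.* Combine Theorems 1, 3, and 4. □

**7. Remark.** The dependence on the entropy in Theorem 2 is of the right order. Take $p$ to be the model of type $N$ on $[0,1]$, normalized to have mass one. Its level lies between $2N$ and $4N$, so $\int p\log p\le2N$ for large $N$. By Lemma 5, $q^*\ge2c_0N$ on a set of measure at least $1/5$. In particular, $q^*$ satisfies no weak type inequality in terms of $\|p\|_1$ alone, and it is not dominated by a fixed multiple of the Hardy–Littlewood maximal function.

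We do not know whether the exponent $1/2$ in Theorem 2 can be raised to $1$. All our results concern exact prices and the Boltzmann–Shannon entropy without a prior.
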